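\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hn}{\mathcal{H}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}
\title{On Plotkin Thresholds for Error Correction and Detection of Nonlinear Single-Sink Network Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear network code corrects $c$ errors exactly when it detects $2c$ errors. Yang \emph{et al.} (2008) found a nonlinear code for which this fails, and Chen and Yeung (2026) bounded the discrepancy for an individual code. In this paper, we compare the \emph{best} code for correction with the \emph{best} code for detection on the same network. The network is acyclic, has one source, one sink and minimum cut $n$, and is used many times over $\Fq$, with errors counted symbol by symbol. A threshold is the supremum of the distances per use that are attainable at a positive rate. Each threshold has the form $(1-1/q)n+gn/q$, where the gain $g$ lies in $[0,1]$ and is zero for linear codes. We show that the detection threshold equals, within a factor $1-q^{-2}$, the minimum cost of a partition of the nodes into three parts. We then prove that as $q\to\infty$, the set of all possible pairs of detection and correction gains $(g_1,g_0)$ converges to the pentagon cut from the unit square by $g_0\le 2g_1$ and $g_0\le g_1+1/4$. We also find the limiting region for joint error correction and detection. The ratio of the correction threshold to the detection threshold has infimum exactly $1-1/q$ and supremum $1+1/(4q)+O(q^{-4/3})$.
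\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} theory of network error correction began with Yeung and Cai \cite{YC,CY}. For linear network codes, one minimum distance governs both error correction and error detection \cite{Zhang,YYZ}. Yang \emph{et al.} \cite{YYZ} observed that a nonlinear code needs two, a correction distance $d_0^{\min}$ and a detection distance $d_1^{\min}$, and they exhibited a code with $d_0^{\min}=3$ and $d_1^{\min}=2$.

Chen and Yeung \cite{ChenYeung} proved that $d_1^{\min}\ge\lfloor d_0^{\min}/2\rfloor+1$ for every code, and that the two distances agree over every error-linear channel. They asked how the distances depend on the topology of the network. These results concern one code at a time. A gap between the distances of a particular code may only reflect a poor choice of code, so we ask how large the gap can be when the best code is chosen for each task.

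We study this question at the Plotkin threshold, the relative distance beyond which no positive rate is possible. Plotkin-type bounds for networks with linear operations at the nodes were obtained by Byrne \cite{Byrne} and by Wang and Jaggi \cite{WJ}. Kim \emph{et al.} \cite{Kim} showed that nonlinear operations and backward edges across a cut can increase the capacity of a network with unequal link capacities. A separate line of work treats two parties joined by a noisy two-way channel \cite{GKZ,EKSZ,GZ}. Efremenko \emph{et al.} \cite{EKSZ} constructed a binary two-way code that corrects a fraction $1/4+10^{-5}$ of errors, and Gupta and Zhang \cite{GZ} proved the upper bound $13/47$. A two-way code can be run on a network with backward edges, so \cite{EKSZ} is the closest precedent we know for a network on which correction outperforms detection.

Let $\G$ be an acyclic network with one source, one sink and minimum cut $n$. Let $\delta_0$ and $\delta_1$ be the suprema of the values of $d_0^{\min}/N$ and $d_1^{\min}/N$ attainable at a positive rate in $N\to\infty$ uses of $\G$ over $\Fq$. Classical arguments give
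\[
\delta_i=\Big(1-\frac1q\Big)n+g_i\,\frac nq,\qquad 0\le g_i\le1 .
\]
The value $g_i=0$ is the threshold of linear codes, and $g_i=1$ is the Singleton bound. We make three contributions.
\begin{enumerate}
\item We define a parameter $\Lambda$ of the topology, using partitions of the nodes into three parts, and prove that $(1-q^{-2})\Lambda\le\delta_1\le\Lambda$ for every $q$ (Theorem~\ref{thm:det}).
\item We bound joint error correction and detection in terms of $\Lambda$ (Theorem~\ref{thm:joint}). It follows, for every $q$, that nonlinear codes improve no threshold if and only if some minimum cut has no backward edge.
\item We determine which pairs $(g_1,g_0)$ occur in the limit $q\to\infty$. They form the pentagon with vertices
\[
(0,0),\quad(\tfrac14,\tfrac12),\quad(\tfrac34,1),\quad(1,1),\quad(1,0),
\]
and networks with six nodes fill it (Theorem~\ref{thm:region}). The theorem covers every fixed proportion of corrected to detected errors.
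\end{enumerate}
In particular, the bound $\delta_0\le2\delta_1$ implied by \cite{ChenYeung} improves to
\[
1-\frac1q\le\frac{\delta_0}{\delta_1}\le1+\frac1{4q}+O(q^{-2}).
\]
The left side is best possible for every $q$, and the coefficient $1/4$ cannot be lowered.

Section~\ref{sec:model} defines the thresholds. Section~\ref{sec:det} treats error detection, and Section~\ref{sec:joint} proves the upper bound for joint error correction and detection. Section~\ref{sec:rel} contains the matching construction and the main theorem. A network with seven edges is worked out in Section~\ref{sec:toy}, and Section~\ref{sec:concl} lists the remaining problems.

\section{Network Codes and Their Thresholds}\label{sec:model}
A \emph{network} $\G=(V,E)$ is a finite acyclic directed graph, possibly with parallel edges, with a source $s$ and a sink $t\ne s$, in which every node lies on a path from $s$ to $t$. A \emph{cut} is a partition $(S,T)$ of $V$ with $s\in S$ and $t\in T$. Edges from $S$ to $T$ are \emph{forward}, and edges from $T$ to $S$ are \emph{backward}. Let $n$ be the minimum number of forward edges of a cut. Throughout, $q$ is a prime power and
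\[
\theta=1-1/q .
\]

A \emph{code} consists of a set $\mathcal C$ of codewords, each specifying the symbols of $\Fq$ sent on the edges leaving $s$, and of a function for every other edge. This function is arbitrary, and it computes the symbol sent on the edge from the symbols delivered to its tail. Under an error $z\in\Fq^{E}$, edge $e$ delivers the symbol sent on it plus $z_e$. Let $F(x,z)$ be the word received at $t$, and let
\[
\Phi(x,c)=\{F(x,z):w_H(z)\le c\},
\]
where $w_H$ is the Hamming weight. Following \cite{YYZ,ChenYeung}, a code is $(c,c')$ \emph{joint error-correcting} if $\Phi(x,c)\cap\Phi(x',c+c')=\emptyset$ for all distinct $x,x'\in\mathcal C$. For $c'=0$ this says that $d_0^{\min}\ge2c+1$, or that $c$ errors are corrected. For $c=0$ it says that $d_1^{\min}\ge c'+1$, or that $c'$ errors are detected.

Let $N\G$ be obtained by replacing each edge of $\G$ by a \emph{block} of $N$ parallel edges. A code on $N\G$ describes $N$ uses of $\G$, with each altered symbol counted as one error.

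\begin{definition}[Thresholds]
A pair $(\alpha,\beta)$ with $0\le\alpha\le\beta$ is \emph{achievable} if there is $R>0$ such that, for all large $N$, some code on $N\G$ with at least $2^{RN}$ codewords satisfies
\[
\Phi(x,\alpha N)\cap\Phi(x',\beta N)=\emptyset\qquad\text{for all distinct }x,x'\in\mathcal C .
\]
For $0\le\kappa\le1/2$, the \emph{threshold} and the \emph{gain} of $\G$ are
\[
\delta[\kappa]=\sup\{\delta:(\kappa\delta,(1-\kappa)\delta)\text{ is achievable}\},\qquad
g[\kappa]=\frac{\delta[\kappa]-\theta n}{n/q}.
\]
For detection we write $\delta_1=\delta[0]$ and $g_1=g[0]$. For correction we write $\delta_0=\delta[1/2]$ and $g_0=g[1/2]$.
\end{definition}

We order the edges of $N\G$ so that the edges entering a node precede those leaving it. We specify errors by going through the edges in this order and \emph{forcing} some of them to deliver prescribed symbols. A forced edge contributes at most one error, and the other edges contribute none. We write $e(x)$ for the symbol on $e$ when $x$ is transmitted without errors. An edge \emph{enters} a set $W$ of nodes if its head is in $W$ and its tail is not. Two facts will be used repeatedly.
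\begin{itemize}
\item \emph{Locality.} Suppose that no edge inside $W$ is in error. By induction, the symbol that a node of $W$ sends on an edge $e$ is determined by the symbols delivered on the edges that enter $W$ and precede $e$, together with the codeword if $s\in W$. If $t\in W$ and $s\notin W$, the edges entering $W$ determine the received word.
\item \emph{The Plotkin bound} \cite{Plotkin}. Among any $M\ge2$ words of length $l$ over $\Fq$, not necessarily distinct, there are two at Hamming distance at most $\theta lM/(M-1)$.
\end{itemize}

The next proposition collects what the classical arguments give; compare \cite{YC,Byrne}. We call $F$ \emph{error-linear} if $F(x,z)=f(x)+h(z)$ with $h$ additive.

\begin{proposition}\label{prop:basic}
For every $\kappa$, we have $\theta n\le\delta[\kappa]\le n$. If only error-linear $F$ are allowed, the threshold is $\theta n$ for every $\kappa$.
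\end{proposition}
\begin{IEEEproof}
By the Gilbert--Varshamov bound, there are block codes of length $nN$ with positive rate and any relative distance below $\theta$. Route such a code along $nN$ edge-disjoint paths. Each error alters at most one coordinate, and $F$ is linear. This proves both lower bounds.

Fix a minimum cut of $N\G$ and transmit two codewords in two runs. On each forward edge in turn, one error in either run makes the two runs deliver the same symbol. By locality the received words agree. Since these $nN$ errors can be divided between the runs at will, $\delta[\kappa]\le n$.

Finally, let $F$ be error-linear and fix a codeword $x_0$. By locality, for every codeword $x$ there is an error $z(x)$, supported on the forward edges, with $F(x_0,z(x))=F(x,0)$. Hence $F(x,z)=f(x_0)+h(z(x)+z)$. The decoding balls of $x$ and $x'$ therefore meet whenever the Hamming balls of the same radii about $z(x)$ and $z(x')$ meet. The Plotkin bound for length $nN$ completes the proof.
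\end{IEEEproof}

\section{The Threshold for Error Detection}\label{sec:det}
When an error turns one codeword into another, some nodes see the true codeword, some see a false one, and the others notice that something is wrong. This suggests the following definition.

\begin{definition}[Separation]
A \emph{separation} is a partition $(S,T,U)$ of $V$ with $s\in S$ and $t\in T$, where $U$ may be empty. Let $\ell_1$ be the number of edges between $S$ and $T$, in either direction, and let $\ell_2$ be the number of edges from $U$ to $S\cup T$. Define
\[
\Lambda=\min_{(S,T,U)}(\theta\ell_1+\ell_2).
\]
\end{definition}

At least $n$ edges enter $T$, so $\Lambda\ge\theta n$. Taking $S=\{s\}$ and taking $T$ from a minimum cut gives $\Lambda\le n$.

\begin{lemma}\label{lem:detupper}
Every code on $N\G$ with $M\ge2$ codewords has $d_1^{\min}\le\frac{M}{M-1}N\Lambda$.
\end{lemma}
\begin{IEEEproof}
Fix a separation attaining $\Lambda$. By the Plotkin bound, there are distinct codewords $x,x'$ such that $e(x)\ne e(x')$ for at most $\theta N\ell_1M/(M-1)$ of the edges between $S$ and $T$. Transmit $x$. Force each edge $e$ entering $S$ to deliver $e(x)$, and each edge $e$ entering $T$ to deliver $e(x')$. By locality, the nodes of $S$ send their error-free symbols for $x$, the nodes of $T$ send those for $x'$, and the sink receives $F(x',0)$. An edge between $S$ and $T$ is in error only if $e(x)\ne e(x')$. There are $N\ell_2$ other forced edges, and the bound follows.
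\end{IEEEproof}

For the lower bound, a node that notices an error raises an alarm, as in \cite{Kim,BR}. We bias the codewords so that the alarm is far from all of them. For $0<p\le1/q$, let
\begin{equation}\label{eq:omega}
\omega(p)=1-p^2-\frac{(1-p)^2}{q-1}=\theta\left(1-\frac{(1-qp)^2}{(q-1)^2}\right).
\end{equation}

\begin{lemma}\label{lem:alarm}
For $0<p\le1/q$, we have $\delta_1\ge\min_{(S,T,U)}\big(\omega(p)\ell_1+(1-p)\ell_2\big)$.
\end{lemma}
\begin{IEEEproof}
Fix a small $\epsilon>0$. Draw $\lceil2^{RN}\rceil$ words $\phi(x)\in\Fq^N$ with independent symbols, each equal to $0$ with probability $p$ and otherwise uniform on $\Fq\setminus\{0\}$. Take $R>0$ small and $N$ large. By Hoeffding's inequality and the union bound, there is an outcome in which all pairwise distances are at least $(\omega(p)-\epsilon)N$ and all weights are at least $(1-p-\epsilon)N$.

The source sends $\phi(x)$ on every outgoing block. If all blocks entering another node deliver the same word $\phi(y)$, the node \emph{accepts} $y$ and sends $\phi(y)$ on every outgoing block. Otherwise it sends the zero word.

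Suppose that $F(x,z)=F(x',0)$ with $x'\ne x$. Let $S$ consist of $s$ and the nodes that accept $x$. Let $T$ consist of the nodes that accept any other message, and let $U$ be the rest. Then $t\in T$. A block between $S$ and $T$ changes one word $\phi(y)$ into another, and a block from $U$ to $S\cup T$ changes the zero word into some $\phi(y)$. Hence
\[
w_H(z)\ge N\big((\omega(p)-\epsilon)\ell_1+(1-p-\epsilon)\ell_2\big).
\]
Letting $\epsilon\to0$ proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:det}
For every network and every $q$, $\ (1-q^{-2})\Lambda\le\delta_1\le\Lambda$.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Lemma~\ref{lem:detupper}. For the lower bound, take $p=q^{-2}$ in Lemma~\ref{lem:alarm}, so that $\omega(p)=\theta(1-q^{-2})$ by \eqref{eq:omega}.
\end{IEEEproof}

Since $\Lambda\le n$, the theorem determines the detection gain to within $1/q$:
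\begin{equation}\label{eq:lambda}
\lambda-\frac1q\le g_1\le\lambda,\qquad\text{where }\lambda=\frac{\Lambda-\theta n}{n/q}.
\end{equation}

\section{An Upper Bound for Joint Error Correction and Detection}\label{sec:joint}
The parameter $\Lambda$ also limits error correction. The division into early and late edges below, the random symbols and the use of Ramsey's theorem are adapted from the third attack of Gupta and Zhang \cite{GZ} on binary two-way codes.

\begin{theorem}\label{thm:joint}
For every network and every $q$, each achievable pair $(\alpha,\beta)$ satisfies
\[
\alpha+\beta\le\Lambda+\min\left\{\Lambda-\theta n,\ \frac{\alpha}{2q-1}\right\}.
\]
\end{theorem}
\begin{IEEEproof}
For $\alpha=0$, this follows from Theorem~\ref{thm:det}. Suppose that $\alpha>0$ and the inequality fails. By continuity, there are $\alpha_0,\epsilon>0$ such that, with $\gamma=\min\{\Lambda-\theta n,\alpha_0/(2q-1)\}$,
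\begin{equation}\label{eq:slack}
\alpha_0+2\epsilon\le\alpha,\qquad\Lambda-\alpha_0+\gamma+3\epsilon\le\beta .
\end{equation}

Call two words of length $l\le N|E|$ \emph{close} if their distance is at most $\theta l+\epsilon N$. Let $k=\lceil|E|/\epsilon\rceil+1$. By the Plotkin bound, any $k$ such words include a close pair. Let $M$ be the Ramsey number for two colours and cliques of size $k$. It has the following property.
\begin{quote}
$(*)$ If words $A(x)$ and $B(x)$, of two fixed lengths at most $N|E|$, are attached to each of $M$ codewords, then some pair of codewords is close under both $A$ and $B$.
\end{quote}
Indeed, Ramsey's theorem gives $k$ codewords that are pairwise close under $A$, and two of these are close under $B$. We fix $M$ codewords of an arbitrary code on $N\G$, with $N$ large, and show that two of them can be confused.

Fix a separation attaining $\Lambda$. Give cost $\theta$ to each edge of $N\G$ between $S$ and $T$, cost $1$ to each edge from $U$ to $S\cup T$, and cost $0$ to the rest. Take the longest final segment of the edge order whose cost is at most $\alpha_0N$. Call its edges \emph{late} and the others \emph{early}. The cost $P$ of the early edges satisfies
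\begin{equation}\label{eq:early}
P\le\max\{0,(\Lambda-\alpha_0)N+1\}.
\end{equation}
Among the late edges, let $r_S$ go from $S$ to $T$, let $r_U$ go from $U$ to $T$, and let $m$ enter $S$. Then
\begin{equation}\label{eq:late}
\theta r_S+r_U+\theta m\le\alpha_0N,\qquad\theta m\le(\Lambda-\theta n)N .
\end{equation}
The second inequality holds because the edges entering $T$ cost at least $\theta nN$ in total.

For distinct codewords $x,x'$, we build two runs together, edge by edge. Run 1 transmits $x$ and run 2 transmits $x'$. On the early edges, run 2 has no errors. In run 1, each early edge $e$ entering $S$ is forced to deliver $e(x)$, and each early edge $e$ entering $T$ is forced to deliver $e(x')$. Let $A(x)$ list the symbols $e(x)$ on the early edges between $S$ and $T$. If $A(x)$ and $A(x')$ are close, then run 1 has at most $P+\epsilon N$ early errors, as in Lemma~\ref{lem:detupper}. For the late edges there are two cases.

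\emph{Case 1: $\theta m>\gamma N$.} By \eqref{eq:late}, we must have $\gamma=\alpha_0/(2q-1)$, and
\[
r_S+r_U\le\frac{\alpha_0N-\theta m}{\theta}<\frac{2q}{2q-1}\alpha_0N=(\alpha_0+\gamma)N .
\]
Choose $x,x'$ close under $A$. On each late edge entering $T$, make the two runs deliver the same symbol. Force run 2 on the first $\lceil\alpha_0N\rceil$ of these edges, and run 1 on any that remain. Then run 2 has at most $\alpha_0N+1$ errors, and run 1 has at most $\gamma N$ late errors.

\emph{Case 2: $\theta m\le\gamma N$.} For each late edge $e$ entering $S$, draw an independent uniform symbol $\sigma_e$, and force $e$ to deliver $\sigma_e$ in both runs. On each late edge entering $T$, force run 2 to deliver the symbol that run 1 delivers.

For fixed $x,x'$, the symbol sent on $e$ in either run depends only on the random symbols of preceding edges. So in each run, the number of errors on the $m$ late edges entering $S$ is binomial with parameters $m$ and $\theta$. It exceeds $\theta m+\epsilon N$ with probability at most $\exp(-2\epsilon^2N/|E|)$. As $M$ does not depend on $N$, we can fix $\sigma$ so that this happens in neither run for any pair $x,x'$.

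By locality, the word sent on the late edges from $S$ to $T$ in run 1 is now a function $B(x)$ of $x$ alone. The corresponding word in run 2 is $B(x')$, with the same function $B$. Choose $x,x'$ by $(*)$. By \eqref{eq:late}, the number of errors in run 2 is at most
\[
(\theta m+\epsilon N)+(\theta r_S+\epsilon N)+r_U\le(\alpha_0+2\epsilon)N .
\]
Run 1 has at most $(\gamma+\epsilon)N$ late errors.

In both cases, every edge entering $T$ delivers the same symbol in the two runs, so the received words agree. Let $N\ge1/\epsilon$. Run 2 has at most $\alpha N$ errors, and run 1 has at most $P+(\gamma+2\epsilon)N$. The latter is at most $\beta N$ by \eqref{eq:slack}, \eqref{eq:early} and $\gamma+2\epsilon\le\alpha\le\beta$. Hence $(\alpha,\beta)$ is not achievable.
\end{IEEEproof}

We can now identify the topologies on which all the thresholds are those of linear codes.

\begin{corollary}\label{cor:topology}
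For every network and every $q$, the following are equivalent:
\begin{enumerate}
\item some minimum cut has no backward edge;
\item $\delta[\kappa]=\theta n$ for all $0\le\kappa\le1/2$;
\item $\delta_1=\theta n$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
If 1) holds, then $\Lambda=\theta n$, and 2) follows from Theorem~\ref{thm:joint} and Proposition~\ref{prop:basic}. Clearly 2) implies 3).

Suppose that 1) fails, and consider any separation. If $U=\emptyset$, then $\ell_1\ge n+1$. If $U\ne\emptyset$, then $\ell_2\ge1$ because every node has a path to $t$, and also $\ell_1+\ell_2\ge n$. Take $p=1/q-\epsilon$, so that $1-p\ge\omega(p)+\epsilon$ and $\omega(p)=\theta-O(\epsilon^2)$. For small $\epsilon>0$, Lemma~\ref{lem:alarm} gives
\[
\delta_1\ge\min\{\omega(p)(n+1),\ \omega(p)n+\epsilon\}>\theta n .
\]
Hence 3) fails.
\end{IEEEproof}

\section{Relations Between the Thresholds}\label{sec:rel}
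In this section we show that, as $q\to\infty$, the bounds obtained so far are the only constraints on the pair $(g_1,g[\kappa])$.

\subsection{A Network with Six Nodes}
The network $\Hn$ resembles the zig-zag networks of \cite{Kim}, but all its edges have unit capacity and all are subject to errors. Its nodes, in topological order, are $s,u_1,v_1,u_2,v_2,t$. We call the set of edges between two given nodes a \emph{bundle}. There are five \emph{narrow} bundles, whose sizes are positive integers:
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
\toprule
bundle&$s\to u_1$&$s\to u_2$&$v_1\to u_2$&$u_2\to v_2$&$v_2\to t$\\
\midrule
size&$m_1$&$n_0$&$n_1$&$m_2$&$n_2$\\
\bottomrule
\end{tabular}
\end{center}
There are also five \emph{wide} bundles,
\[
s\to v_1,\qquad s\to v_2,\qquad u_1\to v_1,\qquad u_1\to u_2,\qquad u_2\to t,
\]
each of size $K\ge20(m_1+n_0+n_1+n_2)$. The only cut without a wide forward bundle has $S=\{s,v_1,v_2\}$. Thus
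\[
n=m_1+n_0+n_1+n_2 .
\]

The nodes $v_1$ and $v_2$ have opposite effects. The node $v_1$ observes what $u_1$ receives, so it notices any attempt to imitate another codeword. However, an adversary with errors to spend in both runs can blind it by overwriting the bundle $s\to u_1$. This favours detection. The node $v_2$ learns about errors through the bundle $u_2\to v_2$. An attack on detection has to corrupt this bundle in one run, while an attack on correction has to corrupt it in both. This favours correction.

\begin{lemma}\label{lem:H}
The network $\Hn$ has the following properties.
\begin{enumerate}
\item A separation in which no wide bundle contributes to $\ell_1$ or $\ell_2$ has $u_1,u_2\in T$, $v_1\in U$ and $v_2\in S\cup U$. Consequently
\[
\Lambda=\theta n+n_1/q+\min\{\theta m_2,\ n_2/q\}.
\]
\item If $(\alpha,\beta)$ is achievable and $\alpha\ge m_1+m_2$, then $\alpha+\beta\le\theta(n-m_1)+2(m_1+m_2)$.
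\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A bundle contributes nothing exactly when its head is in $U$ or its two ends are in the same part. Starting from $t\in T$, the wide bundles give $u_2\in T$ and then $u_1\in T$. The node $v_1$ receives wide bundles from both $S$ and $T$, so $v_1\in U$. The bundle $s\to v_2$ gives $v_2\in S\cup U$. The two resulting separations cost $\theta(m_1+n_0)+n_1$ plus $\theta(m_2+n_2)$ or $n_2$, respectively. Every other separation costs at least $\theta K>n$. This proves 1).

For 2), force the bundles $s\to u_1$ and $u_2\to v_2$ to deliver zeros in both runs. This takes at most $(m_1+m_2)N$ errors in each run. The word sent on the other three narrow bundles is then a function of the codeword alone. By the Plotkin bound, two codewords give words at distance at most $(\theta(n-m_1)+o(1))N$. Each differing position can be equalized by one error in whichever run we choose. By locality for $\{u_1,u_2,t\}$, the received words then agree.
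\end{IEEEproof}

\subsection{A Code for the Network}
Put $\eta=q^{-1/3}$ and $L=\lfloor q^{1/3}\rfloor$. The \emph{agreement} of two words of the same length is the fraction of positions in which they are equal. The next lemma gives a code in which a sender can avoid a short list of rival messages. It is enough that one of two rivals knows about the other. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:avoid}
For every $q$, there is $R_0>0$ such that the following hold for all large $l$.
\begin{enumerate}
\item For every set $X$ with $|X|\le2^{R_0l}$, there are words $\psi(x,B)\in\Fq^l$, indexed by $x\in X$ and $B\subseteq X$ with $|B|\le L^2$, with the following property. For $x\ne x'$, the agreement of $\psi(x,B)$ and $\psi(x',B')$ is at most $(1+3\eta)/q$, and it is at most $3\eta/q$ if $x'\in B$ or $x\in B'$.
\item If a family of words has pairwise agreement at most $(1+3\eta)/q$, then any word $y$ has agreement greater than $3\eta$ with at most $L$ of them.
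\end{enumerate}
\end{lemma}

We call the set of indices of these at most $L$ words the \emph{list} of $y$. The idea of reporting a short list back to the sender, who then adapts the rest of the transmission, comes from two-way codes \cite{GKZ,EKSZ}.

\begin{proposition}\label{prop:code}
Let $0<\kappa\le1/2$. If $n_1\ge qm_1$ and $n_2=2qm_2\le(\kappa-4\eta)n$, then on $\Hn$,
\begin{equation}\label{eq:code}
\delta[\kappa]\ge\Big(\theta-\frac{3\eta}q\Big)n+(1-6\eta)(m_1+2m_2).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $X$ be a set of $\lceil2^{RN}\rceil$ messages. For small $R>0$ and large $N$, Lemma~\ref{lem:avoid} applies at the length of each narrow bundle of $N\Hn$, both to $X$ and to the family of subsets of $X$ of size at most $L$. We write $\psi$ for each of the resulting codes.

Each wide bundle will carry at most $nN$ information symbols. As $K\ge20n$, the Gilbert--Varshamov bound lets us encode them with minimum distance greater than $2nN$. So they are decoded correctly in every run with at most $nN$ errors. The message $x$ is transmitted as follows.
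\begin{enumerate}
\item The source sends $x$ to $v_1$ and $v_2$ on the wide bundles. It sends $\psi(x,\emptyset)$, of the appropriate length, to each of $u_1$ and $u_2$.
\item The node $u_1$ receives a word $y_1$ and sends it to $v_1$ and $u_2$ on the wide bundles. Let $B_1$ be the list of $y_1$.
\item The node $v_1$ sends $\psi(x,B_1)$ to $u_2$.
\item The node $u_2$ receives a word $y_2$ of length $(n_0+n_1)N$ from $s$ and $v_1$. It computes the list $B_2$ of $y_2$ with respect to the concatenated words $(\psi(w,\emptyset),\psi(w,B_1))$, $w\in X$. It sends $(y_1,y_2)$ to $t$ on the wide bundle. Treating $B_2$ as a message, it sends $\psi(B_2,\emptyset)$ to $v_2$.
\item The node $v_2$ computes the list of the word it receives from $u_2$. This list consists of at most $L$ subsets of $X$, whose union $B_3$ has at most $L^2$ elements. It sends $\psi(x,B_3)$ to $t$.
\end{enumerate}

Let $\delta$ be smaller than the right side of \eqref{eq:code}. Since $m_1+2m_2\le n/q$, we have $\delta<n$. Consider two runs with distinct messages $x,x'$ and the same received word, each with at most $(1-\kappa)\delta N$ errors. It suffices to show that together they have more than $\delta N$ errors.

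The sink recovers $y_1$ and $y_2$, so $y_1,y_2,B_1,B_2$ are the same in both runs. From $m_1\le n/q\le\eta n$ we get
\[
(1-3\eta)(n_0+n_1)\ge n-m_1-n_2-3\eta n\ge(1-\kappa)n>(1-\kappa)\delta .
\]
Hence $x,x'\in B_2$.

Put $\theta'=\theta-3\eta/q$. We count the errors of the two runs together, in units of $N$. If a bundle delivers the same word in both runs, the number of errors on it is at least the distance between the two words sent.

\emph{The bundle $s\to u_2$.} The count is at least $\theta'n_0$.

\emph{The bundles $s\to u_1$ and $v_1\to u_2$.} If $x$ or $x'$ lies in $B_1$, the count is at least
\[
\theta'm_1+(1-3\eta/q)n_1=\theta'(m_1+n_1)+n_1/q .
\]
Otherwise, $y_1$ has agreement at most $3\eta$ with the word sent in each run, and the count is at least $2(1-3\eta)m_1+\theta'n_1$. In both cases it is at least $\theta'(m_1+n_1)+(1-6\eta)m_1$.

\emph{The bundles $u_2\to v_2$ and $v_2\to t$.} Suppose that in one of the runs, $B_2$ is on the list computed by $v_2$. Then the set $B_3$ of that run contains the message of the other run. The count is therefore at least $(1-3\eta/q)n_2=\theta'n_2+2m_2$. Otherwise, each run contributes at least $(1-3\eta)m_2$ on $u_2\to v_2$. In both cases the count is at least $\theta'n_2+2(1-3\eta)m_2$.

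The sum of the three counts is at least the right side of \eqref{eq:code}, which exceeds $\delta$.
\end{IEEEproof}

\subsection{The Region of Gains}
For $0<\kappa\le1/2$, define the pentagon
\[
\mathcal P_\kappa=\{(a,b)\in[0,1]^2:\ b\le2a,\ b\le a+\kappa/2\}.
\]

\begin{theorem}\label{thm:region}
Let $0<\kappa\le1/2$, and measure distances in the maximum norm.
\begin{enumerate}
\item For every $q$ and every network, $(g_1,g[\kappa])$ is within $2/q$ of $\mathcal P_\kappa$.
\item If $q>(4/\kappa)^3$, then every point of $\mathcal P_\kappa$ is within $14q^{-1/3}$ of the pair $(g_1,g[\kappa])$ of a network with six nodes.
\end{enumerate}
Hence the set of all pairs $(g_1,g[\kappa])$ converges to $\mathcal P_\kappa$ in Hausdorff distance as $q\to\infty$.
\end{theorem}
\begin{IEEEproof}
By Proposition~\ref{prop:basic}, both gains lie in $[0,1]$. Theorem~\ref{thm:joint}, \eqref{eq:lambda} and $\delta[\kappa]\le n$ give
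\[
g[\kappa]\le2\lambda\le2g_1+\frac2q,\qquad
g[\kappa]\le\lambda+\frac{q\kappa}{2q-1}\le g_1+\frac\kappa2+\frac2q .
\]
Thus $(g_1,\max\{0,g[\kappa]-2/q\})\in\mathcal P_\kappa$, which proves 1).

For 2), note that $\kappa>4\eta$, so that the polytope
\[
Q=\{(\mu_1,\mu_2,\nu):\ 0\le\mu_1\le\nu,\quad0\le2\mu_2\le\kappa-4\eta,\quad\mu_1/q+\nu+2\mu_2\le1\}
\]
has nonempty interior. Given a rational interior point, choose $n$ so that
\[
m_1=\mu_1n/q,\qquad m_2=\mu_2n/q,\qquad n_1=\nu n,\qquad n_2=2\mu_2n,\qquad n_0=n-m_1-n_1-n_2
\]
are integers. They are positive, and the resulting network $\Hn$ satisfies the hypotheses of Proposition~\ref{prop:code}. Part 1) of Lemma~\ref{lem:H} gives $\lambda=\nu+\theta\mu_2$. By \eqref{eq:lambda},
\begin{equation}\label{eq:g1}
|g_1-(\nu+\mu_2)|\le2/q .
\end{equation}
If $\delta\ge\theta n$, then $\kappa\delta\ge2\eta n\ge n/q\ge m_1+m_2$, so part 2) of Lemma~\ref{lem:H} applies to $(\kappa\delta,(1-\kappa)\delta)$. Combining it with Proposition~\ref{prop:code} and $\mu_1+2\mu_2\le1$, we obtain
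\begin{equation}\label{eq:gk}
\mu_1+2\mu_2-9\eta\le g[\kappa]\le\mu_1+2\mu_2+1/q .
\end{equation}

Now let $(a,b)\in\mathcal P_\kappa$, and put
\[
\mu_2^*=\max\{b-a,0\},\qquad\nu^*=a-\mu_2^*,\qquad\mu_1^*=b-2\mu_2^* .
\]
The inequalities defining $\mathcal P_\kappa$ give $0\le\mu_1^*\le\nu^*$, $2\mu_2^*\le\kappa$ and $\nu^*+2\mu_2^*=\max\{a,b\}\le1$. Therefore
\[
(\theta\mu_1^*,\ \max\{\mu_2^*-2\eta,0\},\ \theta\nu^*)\in Q .
\]
A rational interior point of $Q$ sufficiently near this point satisfies
\[
|\nu+\mu_2-a|\le2\eta+2/q,\qquad|\mu_1+2\mu_2-b|\le4\eta+2/q .
\]
Since $q>512$, we have $4/q<\eta$. Then \eqref{eq:g1} and \eqref{eq:gk} prove 2).
\end{IEEEproof}

\begin{corollary}\label{cor:ratio}
For every network and every $q$,
\begin{equation}\label{eq:ratio}
1-\frac1q\le\frac{\delta_0}{\delta_1}\le\frac{4q-2}{4q-3}\cdot\frac{q^2}{q^2-1}.
\end{equation}
The infimum of $\delta_0/\delta_1$ over all networks is $1-1/q$ for every $q$. The supremum is $1+\frac1{4q}+O(q^{-4/3})$ as $q\to\infty$.
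\end{corollary}
\begin{IEEEproof}
Proposition~\ref{prop:basic} gives $\delta_0\ge\theta n\ge\theta\delta_1$. Theorem~\ref{thm:joint} with $\alpha=\beta$ gives $\delta_0\le\frac{4q-2}{4q-3}\Lambda$, and Theorem~\ref{thm:det} then yields \eqref{eq:ratio}. Since
\[
\frac{\delta_0}{\delta_1}=1+\frac{g_0-g_1}{q-1+g_1},
\]
the value of the supremum follows from \eqref{eq:ratio} and Theorem~\ref{thm:region} at the point $(3/4,1)\in\mathcal P_{1/2}$.

For the infimum, take $\Hn$ with $m_1=m_2=n_0=n_2=1$ and $n_1=r\ge q$. Put $p=1/r$, and choose $K$ so large that $\omega(p)K\ge r$. Since $1-p\ge\omega(p)$, a separation to which a wide bundle contributes has $\omega(p)\ell_1+(1-p)\ell_2\ge r$. Every other separation has $\ell_2\ge r$, by part 1) of Lemma~\ref{lem:H}. Hence Lemma~\ref{lem:alarm} gives $\delta_1\ge r-1$. Part 2) of Lemma~\ref{lem:H} gives $\delta_0\le\theta(r+2)+4$. Now let $r\to\infty$.
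\end{IEEEproof}

\begin{remark}
The inequality $d_0^{\min}\ge d_1^{\min}$ is stated without proof in \cite[Section IV-B]{ChenYeung}. It would imply $\delta_0\ge\delta_1$, so by Corollary~\ref{cor:ratio} it fails over every field.
\end{remark}

The small gap between the thresholds corresponds to an exponential gap between code sizes.

\begin{corollary}\label{cor:size}
For every sufficiently large $q$, there are a network $\G$ and $R>0$ such that, for each large $N$ and a suitable $c$, some code on $N\G$ with at least $2^{RN}$ codewords corrects $c$ errors, while every code on $N\G$ that detects $2c$ errors has at most $4q+O(q^{2/3})$ codewords.
\end{corollary}
\begin{IEEEproof}
By Corollary~\ref{cor:ratio} and Theorem~\ref{thm:det}, some network has $\delta_0>(1+\rho)\Lambda$ with $\rho=\frac1{4q}-O(q^{-4/3})>0$. Then $c=\lfloor(1+\rho)N\Lambda/2\rfloor$ errors can be corrected at a positive rate. If a code with $M\ge2$ codewords detects $2c$ errors, Lemma~\ref{lem:detupper} gives $\frac M{M-1}N\Lambda\ge(1+\rho)N\Lambda-1$. Hence $M\le2+1/\rho$ for large $N$.
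\end{IEEEproof}

\section{A Toy Example}\label{sec:toy}
Consider the network with nodes $s,u,v,t$, single edges $s\to u$, $u\to v$, $v\to t$, and double edges $s\to v$, $u\to t$. Its only minimum cut has $S=\{s,v\}$, so $n=2$. The edge $u\to v$ is backward, and Corollary~\ref{cor:topology} predicts that $\delta_1>2\theta$. The separation $(\{s\},\{u,t\},\{v\})$ gives $\delta_1\le\Lambda\le1+\theta$. We show that both are equalities.

Take a block code $\phi$ of length $N$, positive rate and minimum distance $d\ge(\theta-\epsilon)N$. The source sends $\phi(x)$ on every outgoing block, and $u$ forwards what it receives. If the three words reaching $v$ are equal, $v$ forwards that word. Otherwise $v$ adds $1$ to each symbol received from $u$ and sends the result. Suppose that the sink receives $\phi(x')$ on all three blocks, where $x'\ne x$.
\begin{itemize}
\item If $v$ forwards, then each node holds a single symbol in each position, and an edge whose ends hold different symbols is in error. The underlying undirected graph has three edge-disjoint paths from $s$ to $t$. So there are at least $3d$ errors.
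\item If $v$ adds $1$, then every position contains an error. Consider a position $i$ with $\phi(x)_i\ne\phi(x')_i$. If $u$ does not receive $\phi(x')_i$, both edges $u\to t$ are in error. If it does, then $s\to u$ is in error, and so is $u\to v$ or $v\to t$. So there are at least $N+d$ errors.
\end{itemize}
Since $3\theta\ge1+\theta$, we conclude that $\delta_1=\Lambda=1+\theta$ and $g_1=1/2$ for every $q$.

Now let $q=2$, and regard $\{s,v\}$ as a sender who transmits $2N$ bits to $\{u,t\}$. Berlekamp's bound, as given in \cite[Lemma 4.2]{GZ}, states that if a sender with feedback transmits $l$ bits, then two of any three messages can be confused with at most $l/3+1$ errors in each run. Hence $\delta_0\le4/3$, while $\delta_1=3/2$. For linear codes both thresholds equal $1$.

\section{Conclusion}\label{sec:concl}
The difference between error correction and error detection found in \cite{YYZ} and studied in \cite{ChenYeung} persists when the best code is chosen for each task, even with a single sink. At the Plotkin threshold, detection can be the easier task over every field, and correction can be the easier one over every sufficiently large field. The topological parameter $\Lambda$ determines the detection threshold within a factor $1-q^{-2}$. Together with the minimum cut, it gives every constraint between the two gains in the limit $q\to\infty$.

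We leave three problems open.
\begin{enumerate}
\item What are the exact values of $\delta_0$ and $\delta_1$ for a given network, and which pairs $(g_1,g_0)$ occur for a fixed small $q$?
\item Theorem~\ref{thm:region} treats one positive value of $\kappa$ at a time. Which functions $\kappa\mapsto g[\kappa]$ arise as $q\to\infty$?
\item How do the best distances for correction and detection compare at a prescribed positive rate?
\end{enumerate}

\appendices
\section{Proof of Lemma~\ref{lem:avoid}}\label{app}
For 1), generate the $l$ positions independently, each in the following way. Draw independent uniform symbols $\xi_x$ for all $x\in X$, and $\zeta_{x,B}$ for all pairs $(x,B)$. Call $(x,B)$ \emph{blocked} if $\xi_x=\xi_w$ for some $w\in B\setminus\{x\}$. The symbol of $\psi(x,B)$ in this position is $\zeta_{x,B}$ if $(x,B)$ is blocked, and $\xi_x$ otherwise.

A pair is blocked with probability at most $L^2/q\le\eta$. Let $x\ne x'$. Given that at least one of $(x,B)$ and $(x',B')$ is blocked, their symbols agree with probability $1/q$. If neither is blocked, they agree only when $\xi_x=\xi_{x'}$. This equality has probability $1/q$, and if $x'\in B$ or $x\in B'$, it causes one of the pairs to be blocked. So the probability of agreement is at most $(1+2\eta)/q$ in general, and at most $2\eta/q$ if $x'\in B$ or $x\in B'$.

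By Hoeffding's inequality, the agreement of the two words exceeds its mean by more than $\eta/q$ with probability at most $\exp(-2\eta^2l/q^2)$. There are at most $(|X|+1)^{2L^2+2}$ pairs of words. For small $R_0>0$ and large $l$, the union bound proves 1).

For 2), suppose that $L+1$ words of the family have agreement greater than $3\eta$ with $y$. The sets of positions where they agree with $y$ have pairwise intersections of density at most $(1+3\eta)/q\le4/q$. By inclusion--exclusion, the union of these sets has density greater than
\[
3\eta(L+1)-\binom{L+1}2\frac4q=(L+1)\Big(3\eta-\frac{2L}q\Big)\ge(L+1)\eta>1,
\]
which is impossible.

\begin{thebibliography}{99}
\bibitem{YC} R.~W. Yeung and N.~Cai, ``Network error correction, part I: Basic concepts and upper bounds,'' \emph{Commun. Inf. Syst.}, vol.~6, no.~1, pp.~19--36, 2006.
\bibitem{CY} N.~Cai and R.~W. Yeung, ``Network error correction, part II: Lower bounds,'' \emph{Commun. Inf. Syst.}, vol.~6, no.~1, pp.~37--54, 2006.
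\bibitem{Zhang} Z.~Zhang, ``Linear network error correction codes in packet networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008.
\bibitem{YYZ} S.~Yang, R.~W. Yeung, and Z.~Zhang, ``Weight properties of network codes,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.
\bibitem{ChenYeung} Y.~Chen and R.~W. Yeung, ``On minimum distances for error correction and detection of generalized network code,'' arXiv:2604.00647, 2026.
\bibitem{Byrne} E.~Byrne, ``Induced weights on quotient modules and an application to error correction in coherent networks,'' arXiv:1611.09616, 2016.
\bibitem{WJ} Q.~Wang and S.~Jaggi, ``End-to-end error-correcting codes on networks with worst-case symbol errors,'' arXiv:1510.03060, 2015.
\bibitem{Kim} S.~Kim, T.~Ho, M.~Effros, and A.~S. Avestimehr, ``Network error correction with unequal link capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.
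\bibitem{GKZ} M.~Gupta, Y.~T. Kalai, and R.~Y. Zhang, ``Interactive error correcting codes over binary erasure channels resilient to $>1/2$ adversarial corruption,'' in \emph{Proc. STOC}, 2022.
\bibitem{EKSZ} K.~Efremenko, G.~Kol, R.~R. Saxena, and Z.~Zhang, ``Binary codes with resilience beyond $1/4$ via interaction,'' in \emph{Proc. FOCS}, 2022.
\bibitem{GZ} M.~Gupta and R.~Y. Zhang, ``A new upper bound on the maximal error resilience of interactive error-correcting codes,'' arXiv:2305.04376, 2023.
\bibitem{Plotkin} M.~Plotkin, ``Binary codes with specified minimum distance,'' \emph{IRE Trans. Inf. Theory}, vol.~6, no.~4, 1960.
\bibitem{BR} A.~Beemer and A.~Ravagnani, ``The curious case of the diamond network,'' arXiv:2107.02144, 2021.
\end{thebibliography}
\end{document}
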